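\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf Learning optimal mechanisms over general valuation classes:\\ a characterization of the sample complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller who knows a buyer's multi-dimensional valuation only through samples may need exponentially many of them to find a nearly optimal mechanism. Which restrictions on the valuations reduce this cost, and by how much, has been understood only in isolated cases.\\
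This work settles the question for a single buyer with an arbitrary prior. Let $S(\gamma)$ be the largest number of valuations in the class that a menu can tell apart with utility margin $\gamma$. For every class that is closed under rescaling, the number of samples needed to lose at most $\eps$ in revenue is $\eps^{-2}\sup_{\gamma\ge\eps^2}\gamma S(\gamma)$, up to logarithmic factors and a constant rescaling of $\eps$. All constants are absolute, and one learning rule attains the bound for every class. In particular, ordered valuations on $k\ge\eps^{-3}$ items need $k^{\Theta(1/\eps^2)}$ samples, the FedEx problem with $k$ deadlines needs $\tilde\Theta(\min\{\sqrt k/\eps^2,1/\eps^3\})$, and submodular valuations need doubly exponentially many.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The theory of optimal auctions assumes that the seller knows the distribution of the buyers' valuations. Replacing this knowledge with a finite sample turns mechanism design into a problem of statistical learning. When a valuation is a single number, that problem is well understood \cite{CR,GHZ}. With several parameters, difficulties appear already for one buyer. Optimal mechanisms offer large menus of lotteries, their revenue is discontinuous in the prices, and Dughmi, Han and Nisan \cite{DHN} showed that exponentially many samples can be necessary. Cole and Roughgarden \cite{CR} left open the problem of identifying the multi-parameter settings in which polynomially many samples are enough.
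\par
A setting can be restricted in two ways. One is to constrain the prior, for instance by making item values independent, and this has led to a sequence of positive results \cite{GW,GHTZ,BCD}. The other is to leave the prior arbitrary and to constrain the class $\V$ of valuations. Examples are ordered, single-minded and submodular valuations. The second way corresponds to distribution-free learning. To our knowledge, no quantity was known to play for it the role that the VC dimension plays in classification.
\par
The present work has two aims. The first is to provide such a quantity. Let the \textit{screening number} $S(\gamma)$ be the largest number of valuations in $\V$ that can be assigned priced lotteries so that each prefers its own by at least $\gamma$. Theorem~\ref{thm:main} shows that, if $\V$ is closed under rescaling, the sample complexity of competing with the best of \textit{all} mechanisms is
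\[
\D(\eps)=\frac1{\eps^2}\,\sup_{\eps^2\le\gamma\le1}\gamma\,S(\gamma),
\]
up to powers of $\log\D$ and a constant rescaling of $\eps$. This answers the question of \cite{CR} for one buyer and restrictions of the second kind. The second aim is to evaluate the formula on classes from the literature. Among other things, this shows that the quasi-polynomial bound of \cite{DHN} for ordered valuations is essentially optimal.
\par
The material is arranged as follows:
\begin{itemize}
\item Sections~\ref{sec:mech} and~\ref{sec:learn} introduce the problem, from the side of mechanism design and from the side of learning.
\item Section~\ref{sec:review} discusses earlier results and the origin of the tools that are used.
\item Section~\ref{sec:main} proves the upper bound, the lower bound, and the resulting characterization.
\item Section~\ref{sec:examples} applies it to four families of valuations.
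\end{itemize}
Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Selling from samples: a mechanism design perspective}
\label{sec:mech}

This section fixes the economic model in Section~\ref{ssec:menus}, and defines the complexity measure in Section~\ref{ssec:screen}.

\subsection{Valuations, menus and revenue}
\label{ssec:menus}

Let $\Omega$ be a finite set of outcomes, such as items, bundles or delivery dates. None of the general bounds depends on its size. A \textit{valuation} is a vector $v\in[0,1]^\Omega$, and $\|\cdot\|$ is the maximum norm. A \textit{lottery} is a vector $q\in\R_+^\Omega$ of total mass at most $1$; with the remaining probability the buyer receives nothing. An \textit{entry} is a pair $(q,p)$ of a lottery and a price $p\in[0,1]$. A \textit{menu} $M$ is a compact set of entries containing $(0,0)$.
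\par
A buyer with valuation $v$ obtains the utility
\[
u_M(v)=\max_{(q,p)\in M}\ \ip qv-p\ \in[0,1].
\]
As usual, the payment $p_M(v)$ is the highest price among the maximizers. By the taxation principle, menus achieve the optimal revenue among all truthful and individually rational mechanisms \cite{DHN,HN}. For a probability measure $P$, write $Pf=\int f\,dP$ and
\[
\OPT(P)=\sup_M P p_M .
\]
The seller knows only that the prior $P$ is supported on a given nonempty closed set $\V\subset[0,1]^\Omega$. The upper bound will hold for every such set. The lower bound uses the following condition.

\begin{assumption}
\label{ass:scale}
The class $\V$ contains a nonzero valuation, and $rv/\|v\|\in\V$ for every nonzero $v\in\V$ and every $r\in[0,1]$.
\end{assumption}

This says that the class restricts the shape of a valuation and leaves its scale free. It holds for unit-demand, additive, ordered, single-minded, submodular and subadditive valuations. Some condition of this type is needed: if $\|v\|=1$ throughout $\V$, then pricing every outcome at $1$ is optimal, however rich the class is.

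\subsection{Screening with a margin}
\label{ssec:screen}

For $\gamma\in(0,1]$, the \textit{screening number} $S(\gamma)$ is the largest $n$ for which there are $v_1,\dots,v_n\in\V$ and entries $(q_1,p_1),\dots,(q_n,p_n)$ with
\begin{equation}
\label{eq:screen}
\ip{q_i}{v_i}-p_i\ \ge\ \ip{q_j}{v_i}-p_j+\gamma\qquad\text{for all } i\ne j .
\end{equation}
The definition involves neither a prior nor revenue. Adding \eqref{eq:screen} for $(i,j)$ and for $(j,i)$ gives
\begin{equation}
\label{eq:pair}
2\gamma\le\ip{q_i-q_j}{v_i-v_j}\le\min\big\{2\|v_i-v_j\|,\ \|v_i\|+\|v_j\|\big\},
\end{equation}
so $1\le S(\gamma)<\infty$. For $\eps\in(0,1]$, set
\begin{equation}
\label{eq:D}
\D(\eps)=\eps^{-2}\sup_{\eps^2\le\gamma\le1}\gamma S(\gamma).
\end{equation}
Both $S$ and $\D$ are non-increasing, and
\begin{equation}
\label{eq:Dbounds}
\max\{\eps^{-2},S(\eps^2)\}\le\D(\eps)\le\eps^{-2}S(\eps^2).
\end{equation}
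A variant without prices is also useful. The \textit{free screening number} $F(\gamma)$ is the largest $n$ for which there are $w_1,\dots,w_n\in\V$ of norm one and lotteries $q_1,\dots,q_n$ with
\begin{equation}
\label{eq:free}
\ip{q_i-q_j}{w_i}\ge\gamma\qquad\text{for all } i\ne j .
\end{equation}
Whenever $\|w_i\|=1$, let $e_i$ be the point mass on a favourite outcome of $w_i$. Thus $\ip{e_j}{w_i}\le1=\ip{e_i}{w_i}$.

\section{Selling from samples: a learning perspective}
\label{sec:learn}

Section~\ref{ssec:regret} defines the quantity to be estimated. Section~\ref{ssec:rule} describes the learning rule and explains why the usual analysis does not apply to it.

\subsection{Regret and sample complexity}
\label{ssec:regret}

A \textit{learner} is a measurable, possibly randomized, map from $m$ independent draws of $P$ to a menu $\tilde M$. The minimax regret and the sample complexity of $\V$ are
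\[
\Reg(m)=\inf_{\text{learners}}\ \sup_{P}\ \big(\OPT(P)-\E\,Pp_{\tilde M}\big),\qquad
m(\eps)=\min\{m\ge1:\Reg(m)\le\eps\},
\]
where $P$ ranges over all Borel probability measures on $\V$. Let $\hat P_m$ be the empirical measure of the sample. The \textit{overfitting gap} of a prior is
\[
A_P(m)=\E\OPT(\hat P_m)-\OPT(P).
\]
It is nonnegative, because $\E\hat P_mp_M=Pp_M$ for every fixed menu.

\subsection{Empirical menus and discounts}
\label{ssec:rule}

The payment functions do not satisfy a uniform law of large numbers, even with two outcomes. Take distinct Euclidean unit vectors $v_i\in\R_+^2$, and offer the entries $(v_i/2,1/2)$ for $i$ in some index set. The valuations in that set pay $1/2$ and the others pay nothing. The class $\{p_M\}$ therefore has infinite fat-shattering dimension, so this dimension cannot describe $m(\eps)$.
\par
For $t\in[0,1]$, let $M_t=\{(q,(1-t)p):(q,p)\in M\}$ be the menu $M$ at a discount $t$. The rule studied here is:
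\begin{equation}
\label{eq:rule}
\text{find a menu $\hat M$ with } \hat P_mp_{\hat M}=\OPT(\hat P_m),\text{ and offer }\hat M_\delta .
\end{equation}
The menu $\hat M$ solves a linear program with one entry per sample point, and the lexicographically first solution is a measurable choice. The rule uses no information about $\V$.

\section{A short review of earlier work}
\label{sec:review}

The results closest to ours can be grouped by what they restrict.

\paragraph*{Restricted mechanisms}
Pseudo-dimension bounds are available for many parametric families, such as item prices and menus of bounded length \cite{MR,BSV,BB}. They guarantee the revenue of the best mechanism in the family. Under correlated values, this can be an arbitrarily small fraction of the optimum \cite{BCKW,HN}.

\paragraph*{Restricted priors}
Gonczarowski and Weinberg \cite{GW} proved that polynomially many samples suffice for independent item values, and Guo et al.\ \cite{GHTZ} sharpened the bounds. Brustle, Cai and Daskalakis \cite{BCD} treated graphical models. These results do not apply to arbitrary priors.

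\paragraph*{Restricted valuations}
The closest work is \cite{DHN}. It considers a unit-demand buyer with $k$ values in $[1,H]$ and a multiplicative error. For constant $H$, this is equivalent to an additive error up to constants. In that regime its menu-size and sample bounds are $(\log(k/\eps)/\eps)^{O(k)}$ in general, and $k^{O(\log^2(1/\eps)/\eps^2)}$ for ordered valuations. It also proves a lower bound $2^{\Omega(k)}$ for the general case. We know of no comparable lower bound for ordered valuations. For the FedEx problem and for single-minded buyers, the structure and the menu size of optimal mechanisms are studied in \cite{FGKK,SSW,DGSSW}.

\paragraph*{Tools}
Discounting prices to make a menu robust is a known device. It appears in \cite{BBHM}, where it is credited to Nisan, and in \cite{MP}. Used at a single scale, it asks for the utilities to be estimated within $\eps^2$, which costs $\eps^{-4}$ samples even for one item. The proof below uses it at all dyadic scales, together with chaining \cite{Dudley} and the offset processes of \cite{LRS}. Families of lotteries that separate valuations underlie the lower bounds of \cite{BCKW,HN,DHN}, and \eqref{eq:free} is a symmetric form of the gaps used in \cite{HN}. The equal-revenue distribution and the Gilbert--Varshamov bound are classical.

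\section{Sample complexity and screening numbers: main results}
\label{sec:main}

Section~\ref{ssec:stab} relates payments to utilities, and utilities to screening. Section~\ref{ssec:upper} bounds the regret of the rule \eqref{eq:rule}. Section~\ref{ssec:lower} proves a lower bound for every learner, and Section~\ref{ssec:char} combines the two.

\subsection{Stability under discounts and covers of the utilities}
\label{ssec:stab}

Fix a menu $M$, write $u_t=u_{M_t}$, and define
\begin{equation}
\label{eq:fg}
f_t=\frac{u_t-u_0}{t}\quad(0<t\le1),\qquad
g_t=f_{2t}-f_t=\frac{u_{2t}-2u_t+u_0}{2t}\quad(0<t\le\tfrac12).
\end{equation}
The function $f_t$ serves as a stable substitute for the payment.

\begin{proposition}
\label{prop:discount}
For every menu, $f_t$ and $g_t$ take values in $[0,1]$, and
\begin{equation}
\label{eq:sandwich}
p_M\le f_t\le p_{M_t}+t .
\end{equation}
If $M$ is optimal for a probability measure $Q$, then $Qg_t\le2t$.
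\end{proposition}

\begin{proof}
For fixed $v$, the map $t\mapsto u_t(v)=\max_{(q,p)\in M}(\ip qv-p+tp)$ is convex, with slopes in $[0,1]$. Hence $f_t(v)$ lies in $[0,1]$ and is non-decreasing in $t$, which proves the first claim.
\par
The entry bought from $M$ shows that $u_t(v)\ge u_0(v)+tp_M(v)$. If $(q,(1-t)p)$ is bought from $M_t$, then $u_t(v)\le u_0(v)+tp$. Thus $f_t(v)\le p\le(1-t)p+t$, and \eqref{eq:sandwich} follows. For an optimal $M$, \eqref{eq:sandwich} gives $Qf_{2t}\le\OPT(Q)+2t$ and $Qf_t\ge\OPT(Q)$.
\end{proof}

Recall that points $v_1,\dots,v_n$ are $\gamma$-shattered by a class of functions if there are levels $s_i$ with the following property. For every $I\subset\{1,\dots,n\}$, some function of the class is at least $s_i+\gamma$ at $v_i$ for $i\in I$, and at most $s_i-\gamma$ at $v_i$ for $i\notin I$.
\par
We use the following bound from \cite{ABCH} (see also \cite[Theorem 12.8]{AB}). Let $\gamma\in(0,1]$ and $d\ge1$, and suppose that a class of $[0,1]$-valued functions does not $\gamma/4$-shatter more than $d$ points. Then its restriction to any $m$ points has a $\gamma$-cover in the maximum norm, of log-cardinality at most $C_0d\log^2(2m/\gamma)$. Here $C_0$ is an absolute constant.

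\begin{proposition}
\label{prop:cover}
For $\gamma\in(0,1]$, the restriction of the class $\{u_M\}$ to any $m$ points of $\V$ has a $\gamma$-cover in the maximum norm, of log-cardinality at most $C_0S(\gamma/2)\log^2(2m/\gamma)$.
\end{proposition}

\begin{proof}
Suppose that $v_1,\dots,v_n\in\V$ are $\gamma/4$-shattered. Take the menu that corresponds to $I=\{i\}$, and let $(q_i,p_i)$ be the entry that $v_i$ buys from it. Then $\ip{q_i}{v_i}-p_i\ge s_i+\gamma/4$, while $\ip{q_j}{v_i}-p_j\le s_i-\gamma/4$ for $j\ne i$. Hence $n\le S(\gamma/2)$.
\end{proof}

\subsection{An upper bound based on chaining}
\label{ssec:upper}

As $t$ decreases, the class of the functions $g_t$ becomes more complex. For an empirically optimal menu, however, $g_t$ is nonnegative and has empirical mean at most $2t$. The next estimate allows the two effects to cancel. In this subsection $\hat P=\hat P_m$. All classes below consist of continuous functions on the compact set $\V$, so their suprema can be taken over countable subsets.

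\begin{proposition}
\label{prop:chain}
Let $\mathcal G$ be a class of continuous functions from $\V$ to $[0,1]$, let $L\ge1$ be an integer, and let $B,\lambda>0$. Suppose that, on any $m$ points and for each $1\le l\le L$, the class has a $2^{-l}$-cover in the maximum norm of log-cardinality at most $B2^l$. Then, for either sign,
\[
\E\sup_{g\in\mathcal G}\big[\pm(P-\hat P)g-\lambda(P+\hat P)g\big]\le2^{2-L}+\frac{8BL^2}{\lambda m}.
\]
\end{proposition}

\begin{proof}
Replace $P$ by the empirical measure of an independent sample, using Jensen's inequality, and exchange the paired points at random. This bounds the left-hand side by
\[
\frac2m\,\E\sup_{g\in\mathcal G}\sum_{i=1}^m(\xi_i-\lambda)g(v_i),
\]
where the $\xi_i$ are independent uniform signs. Fix $v_1,\dots,v_m$, and regard all functions as vectors on these points.
\par
Let $\pi_lg$ be an element of the $l$-th cover within $2^{-l}$ of $g$. Set $g^{(0)}=0$ and $g^{(l)}=(\pi_lg-2^{-l})_+$. Then $0\le g^{(l)}\le g\le g^{(l)}+2^{1-l}$ for $0\le l\le L$. The increments $d_l=g^{(l)}-g^{(l-1)}$ therefore satisfy $|d_l|\le\min\{g,2^{2-l}\}$, so $d_l^2\le2^{2-l}g$. With $\beta_l=\lambda2^{l-2}/L$ this gives $\sum_l\beta_ld_l^2\le\lambda g$, and hence
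\[
\sum_{i=1}^m(\xi_i-\lambda)g(v_i)\le m2^{1-L}+\sum_{l=1}^L\sum_{i=1}^m\big(\xi_id_l(v_i)-\beta_ld_l(v_i)^2\big).
\]
For real $d$ and $\beta$, we have $\E\exp(2\beta(\xi_id-\beta d^2))\le1$. As $g$ varies, $d_l$ ranges over at most $\exp(2B2^l)$ vectors. By Jensen's inequality, the expected maximum of the $l$-th inner sum is at most $2B2^l/(2\beta_l)=4BL/\lambda$. Summing over $l$ concludes the proof.
\end{proof}

\begin{proposition}
\label{prop:upper}
Let $\delta=2^{-J}$ for an integer $J\ge1$. For every class $\V$ and every prior $P$ on it, the rule \eqref{eq:rule} satisfies
\[
\OPT(P)-\E\,Pp_{\hat M_\delta}\le22\,\delta+C\delta\,\frac{\D(\delta/2)\,J^4\log^2(4m/\delta^2)}{m}.
\]
\end{proposition}

\begin{proof}
Let $T=\{2^{-1},\dots,2^{-J}\}$, and let $\hat f_t,\hat g_t$ be the functions \eqref{eq:fg} of the menu $\hat M$. By \eqref{eq:sandwich},
\[
Pp_{\hat M_\delta}\ge P\hat f_\delta-\delta\ge\OPT(\hat P)-\delta-(\hat P-P)\hat f_\delta .
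\]
Since $\hat f_\delta=\hat f_1-\sum_{t\in T}\hat g_t$ and $A_P(m)\ge0$, we obtain
\begin{equation}
\label{eq:decomp}
\OPT(P)-\E\,Pp_{\hat M_\delta}\le\delta+\E(\hat P-P)\hat f_1+\sum_{t\in T}\E(P-\hat P)\hat g_t .
\end{equation}
For $t\in T\cup\{1\}$, put $\lambda_t=\delta/(2Jt)\le1/2$, and define
\begin{align*}
Z_t&=\sup_M\big[(P-\hat P)g_t-\lambda_t(P+\hat P)g_t\big]\qquad(t\in T),\\
Z_1&=\sup_M\big[(\hat P-P)f_1-\lambda_1(P+\hat P)f_1\big].
\end{align*}
These variables are nonnegative, because of the menu $\{(0,0)\}$. Clearly $(\hat P-P)\hat f_1\le Z_1+\delta$. For $t\in T$ we have $(1-\lambda_t)(P-\hat P)\hat g_t\le Z_t+2\lambda_t\hat P\hat g_t$, and $\hat P\hat g_t\le2t$ by Proposition~\ref{prop:discount}. Hence $(P-\hat P)\hat g_t\le2Z_t+4\delta/J$. The right-hand side of \eqref{eq:decomp} is thus at most
\begin{equation}
\label{eq:sumZ}
6\delta+2\sum_{t\in T\cup\{1\}}\E Z_t .
\end{equation}
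To bound $\E Z_t$, define the integer $L_t\in[J,2J]$ by $2^{-L_t}=\delta^2/t$, and let $l\le L_t$. By \eqref{eq:fg}, approximating at most three utilities within $\gamma=t2^{-l-1}$ approximates $g_t$ (or $f_1$, when $t=1$) within $2^{-l}$. Since $\gamma/2\ge\delta^2/4$, definition \eqref{eq:D} gives
\[
S(\gamma/2)\le\frac{\delta^2\D(\delta/2)}{t}\,2^l .
\]
By Proposition~\ref{prop:cover}, we may apply Proposition~\ref{prop:chain} with $B=3C_0\delta^2\D(\delta/2)\log^2(4m/\delta^2)/t$. It yields
\[
\E Z_t\le\frac{4\delta^2}{t}+C\delta\,\frac{\D(\delta/2)\,J^3\log^2(4m/\delta^2)}{m}.
\]
There are $J+1$ values of $t$, and the terms $4\delta^2/t$ add up to at most $8\delta$. Substituting in \eqref{eq:sumZ} gives the claim.
\end{proof}

\subsection{A lower bound based on overfitting}
\label{ssec:lower}

The argument has three steps. First, prices are removed from a screened family. Next, the resulting family is turned into a prior with a large overfitting gap. Finally, a large gap is shown to force a large regret on every learner.

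\begin{proposition}
\label{prop:free}
Under Assumption~\ref{ass:scale}, for every $\gamma\in(0,1]$,
\[
S(\gamma)\le\frac{12\,F(\gamma/8)}{\sqrt\gamma}\qquad\text{and}\qquad S(\gamma/4)\ge\frac{F(\gamma)}{2\sqrt\gamma}.
\]
\end{proposition}

\begin{proof}
Consider a family satisfying \eqref{eq:screen}. By \eqref{eq:pair}, at most one member has $\|v_i\|<\gamma$. Group the others according to $\rho/2<\|v_i\|\le\rho$, where $\rho\in\{1,\frac12,\frac14,\dots\}$ and $\rho\ge\gamma$.
\par
Within a group, \eqref{eq:screen} gives $p_i-p_j\le\rho$. Let $p_{\min}$ be the lowest price in the group, and set
\[
w_i=\frac{v_i}{\|v_i\|},\qquad y_i=\frac{p_i-p_{\min}}{\rho}\in[0,1],\qquad s_i=\frac{\rho}{\|v_i\|}\in[1,2),\qquad\eta=\frac\gamma\rho\le1 .
\]
Dividing \eqref{eq:screen} by $\|v_i\|$ gives
\begin{equation}
\label{eq:norm}
\ip{q_i-q_j}{w_i}\ge s_i(y_i-y_j)+\eta .
\end{equation}
The numbers $s_i-y_i$ lie in $[0,2)$. Split the group into at most $3/\sqrt\eta$ subgroups, in each of which $s_i-y_i\in[\theta,\theta+\sqrt\eta)$ for a common $\theta\in[0,2)$.
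\par
In a subgroup, put $x_i=3-\theta y_i-y_i^2/2\in[0,3]$ and $\tilde q_i=(q_i+x_ie_i)/4$, which is a lottery. Writing $\Delta=y_i-y_j$, we have
\[
\ip{x_ie_i-x_je_j}{w_i}\ge x_i-x_j=-(\theta+y_i)\Delta+\Delta^2/2 .
\]
Together with \eqref{eq:norm}, for $i\ne j$ this gives
\[
4\ip{\tilde q_i-\tilde q_j}{w_i}\ge\eta+(s_i-y_i-\theta)\Delta+\Delta^2/2\ge\eta/2\ge\gamma/2 .
\]
Each subgroup therefore has at most $F(\gamma/8)$ members. There are at most $3\gamma^{-1/2}\sum_\rho\sqrt\rho\le11\gamma^{-1/2}$ subgroups in total, which proves the first inequality.
\par
For the second, take a family satisfying \eqref{eq:free}. Take also a grid of step $\sqrt\gamma$ in $[1/2,1]$, with at least $1/(2\sqrt\gamma)$ points. For $r$ in the grid, assign to $rw_i$ the entry $((q_i+re_i)/2,\ r^2/4)$. This valuation prefers its entry to that of a different pair $(j,s)$ by at least $\frac{r\gamma}2\mathbf 1\{i\ne j\}+\frac14(r-s)^2\ge\gamma/4$.
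\end{proof}

\begin{proposition}
\label{prop:overfit}
Under Assumption~\ref{ass:scale}, for every $\gamma\in(0,1]$ there is a prior $P$ on $\{v\in\V:\|v\|\ge1/8\}$ such that, for all $N\ge1$,
\begin{equation}
\label{eq:overfit}
A_P(N)\ge c_1\min\Big\{\sqrt\gamma,\ \sqrt{\gamma S(\gamma)/N}\Big\},
\end{equation}
where $c_1>0$ is an absolute constant.
\end{proposition}

\begin{proof}
Let $\gamma'=\gamma/8$. By Proposition~\ref{prop:free}, there is a family $(w_i,q_i)_{i\le n}$ satisfying \eqref{eq:free} with margin $\gamma'$ and $n\ge\sqrt\gamma S(\gamma)/12$. Let $P$ be the law of $RW$. Here $W$ is uniform on $\{w_1,\dots,w_n\}$, and $R$ is independent of $W$, with density $1/(8r^2)$ on $[1/8,1)$ and an atom of mass $1/8$ at $1$.
\par
\textit{The optimal revenue.} For a menu $M$, let $\varphi(r)=u_M(rw_i)$. This function is convex and Lipschitz, and $p_M(rw_i)=r\varphi'(r)-\varphi(r)$ wherever it is differentiable. Hence
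\begin{equation}
\label{eq:ray}
\E\,p_M(Rw_i)=\frac18\int_{1/8}^1\Big(\frac{\varphi(r)}r\Big)'dr+\frac{p_M(w_i)}8
=\frac{\varphi(1)+p_M(w_i)}8-\varphi(1/8).
\end{equation}
The sum $\varphi(1)+p_M(w_i)$ is the value of a lottery, so it is at most $1$. Therefore $\OPT(P)\le1/8$.
\par
\textit{A family of optimal menus.} Let $K=\lceil1/\sqrt{\gamma'}\rceil$ and $h=1/(8K)$, so that $\sqrt{\gamma'}/16\le h\le\sqrt{\gamma'}/8$. Divide $I=[3/8,1/2]$ into $K$ intervals of length $h$, with left endpoints $r_1,\dots,r_K$. Let $b(x)=x^2(1-x)^2/2$ on $[0,1]$, and $b=0$ elsewhere. Then $0\le b\le1/32$ and $b'$ is $1$-Lipschitz. For $\sigma\in\{-1,0,1\}^{n\times K}$ and $r\in I$, define
\[
\phi_i(r)=\frac14\Big(r-\frac14\Big)+\frac12\Big(r-\frac38\Big)^2+h^2\sum_{l=1}^K\sigma_{il}\,b\Big(\frac{r-r_l}h\Big).
\]
Extend $\phi_i$ outside $I$ by its tangents at the endpoints. It is convex and $C^1$, has slopes in $[1/4,3/8]$, and does not depend on $\sigma$ outside $I$. Let $M^\sigma$ consist of $(0,0)$, the entries $(e_j,1/2)$ for $j\le n$, and the entries
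\begin{equation}
\label{eq:entries}
\Big(\tfrac18q_j+\phi_j'(s)e_j,\ \ s\phi_j'(s)-\phi_j(s)\Big),\qquad j\le n,\ s\in I .
\end{equation}
The lotteries in \eqref{eq:entries} have mass at most $1/2$, and their prices lie in $[1/16,15/128]$.
\par
Let $r\in[1/8,1]$. The best entry \eqref{eq:entries} with index $j$ gives $rw_i$ a utility of at most $\frac r8\ip{q_j}{w_i}+\phi_j(r)$, with equality when $j=i$. Since $|\phi_j-\phi_i|\le h^2/16<r\gamma'/8$, condition \eqref{eq:free} shows that the index $j=i$ is the best. Thus
\[
u_{M^\sigma}(rw_i)=\max\Big\{0,\ r-\tfrac12,\ \tfrac r8\ip{q_i}{w_i}+\phi_i(r)\Big\}.
\]
The third term is at most $-1/64$ at $r=1/8$ and at most $49/128$ at $r=1$. It is positive on $I$, where it is therefore the largest of the three. In particular, $w_i/8$ has utility $0$, while $w_i$ has utility $1/2$ and pays $1/2$. By \eqref{eq:ray}, $Pp_{M^\sigma}=1/8=\OPT(P)$. Moreover, almost surely and for all $\sigma$,
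\begin{equation}
\label{eq:linear}
p_{M^\sigma}(RW)=p_{M^0}(RW)+\sum_{i,l}\sigma_{il}X_{il},
\end{equation}
where
\[
X_{il}=\mathbf 1\{W=w_i\}\Big[hR\,b'\Big(\frac{R-r_l}h\Big)-h^2b\Big(\frac{R-r_l}h\Big)\Big].
\]
\par
\textit{The gain on a sample.} The integration in \eqref{eq:ray} shows that $\E X_{il}=0$, and clearly $|X_{il}|\le h$. On $[1/8,1/4]$ we have $b'\ge3/64$. So $X_{il}\ge h/100$ when $W=w_i$ and $(R-r_l)/h\in[1/8,1/4]$. The density of $R$ is at least $1/2$ on $I$, and hence $\E X_{il}^2=\theta h^2$ for some $\theta=\theta_l\ge ch/n$.
\par
Let $Y_{il}$ be the sum of $X_{il}$ over $N$ independent draws. Then $\E Y_{il}^2=N\theta h^2$ and $\E Y_{il}^4\le(N\theta+3N^2\theta^2)h^4$. By H\"older's inequality,
\[
\E|Y_{il}|\ge\frac{(\E Y_{il}^2)^{3/2}}{(\E Y_{il}^4)^{1/2}}\ge\frac h2\min\{N\theta,\sqrt{N\theta}\}.
\]
Choose $\sigma_{il}=\operatorname{sign}Y_{il}$ in \eqref{eq:linear}. There are $n/(8h)$ pairs $(i,l)$, so
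\[
A_P(N)\ge\frac1N\sum_{i,l}\E|Y_{il}|\ge c\min\big\{h,\sqrt{nh/N}\big\}.
\]
It remains to recall that $h\ge c\sqrt\gamma$ and $nh\ge c\gamma S(\gamma)$.
\end{proof}

\begin{proposition}
\label{prop:transfer}
Suppose that $0\in\V$. For every prior $P$ on $\V$ and all $N\ge m\ge1$,
\[
A_P(N)\le\Reg(m)+\frac{1+8m\lceil\log_2m\rceil\,\Reg(m)}N .
\]
\end{proposition}

\begin{proof}
Put $G(j)=\max_{1\le i\le j}iA_P(i)$. We first show that
\begin{equation}
\label{eq:resample}
NA_P(N)\le N\Reg(j)+G(j)\qquad\text{for all }N\ge j\ge1 .
\end{equation}
Take a learner that uses $j$ samples and has worst-case regret $\varrho$. Draw $v_1,\dots,v_N$ from $P$. Run the learner on the prior $\hat P_N$, by drawing $j$ indices uniformly with replacement. Its output $\tilde M$ satisfies
\[
\E\sum_{i=1}^Np_{\tilde M}(v_i)\ge N\big(\E\OPT(\hat P_N)-\varrho\big).
\]
Condition on the indices drawn, and let $U$ be the set they form. The terms with $i\in U$ have expected sum at most $|U|\,(\OPT(P)+A_P(|U|))$. For $i\notin U$, the valuation $v_i$ is independent of $\tilde M$, so its expected payment is at most $\OPT(P)$. The left-hand side is thus at most $N\OPT(P)+G(j)$. Taking the infimum over learners proves \eqref{eq:resample}.
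\par
Next we show that
\begin{equation}
\label{eq:dilute}
j\Reg(j)\le4m\Reg(m)\qquad\text{for }1\le j\le m .
\end{equation}
Let $\lambda=j/(2m)$. The valuation $0$ never pays. So, for any prior $Q$, the regret of a menu on $\lambda Q+(1-\lambda)\delta_0$ is $\lambda$ times its regret on $Q$. A sample of size $m$ from this mixture uses at most $j$ draws of $Q$ with probability at least $1/2$, by Markov's inequality. Given $j$ draws of $Q$, we can simulate the mixture sample conditioned on that event, and pass it to a learner for $m$ samples. The regret of a menu is nonnegative, so conditioning at most doubles its expectation. Hence $\Reg(j)\le2\Reg(m)/\lambda$, which is \eqref{eq:dilute}.
\par
For $j\le m$, the two inequalities give $G(2j)\le G(j)+2j\Reg(j)\le G(j)+8m\Reg(m)$. Starting from $G(1)\le1$ and doubling $\lceil\log_2m\rceil$ times, we obtain $G(m)\le1+8m\lceil\log_2m\rceil\Reg(m)$. Now apply \eqref{eq:resample} with $j=m$.
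\end{proof}

\subsection{The characterization}
\label{ssec:char}

\begin{thm}
\label{thm:main}
There are absolute constants $C>1$ and $\eps_0>0$ such that, for every finite $\Omega$, every class $\V$ satisfying Assumption~\ref{ass:scale} and every $\eps\le\eps_0$,
\begin{equation}
\label{eq:main}
\frac{\D(C\eps)}{C\log\D(C\eps)}\ \le\ m(\eps)\ \le\ C\,\D(\eps/C)\log^6\D(\eps/C).
\end{equation}
The upper bound is attained by the rule \eqref{eq:rule}, and it holds without Assumption~\ref{ass:scale}.
\end{thm}

\begin{proof}
Choose $\delta=2^{-J}\in(\eps/46,\eps/23]$, and let $D=\D(\eps/92)\ge\D(\delta/2)\ge4/\delta^2$. Then $J\le\log_2D$. Take $m=\lceil CD\log^6D\rceil$ with $C$ large. The last term in Proposition~\ref{prop:upper} is then at most $\delta$, so the regret is at most $23\delta\le\eps$.
\par
For the lower bound, let $m=m(\eps)$ and $N=\max\{m\lceil\log_22m\rceil,\lceil1/\eps\rceil\}$. Proposition~\ref{prop:transfer} gives $A_P(N)\le10\eps$ for every prior. Set $C'=11/c_1$, and let $\gamma\in[(C'\eps)^2,1]$. Since $c_1\sqrt\gamma>10\eps$, inequality \eqref{eq:overfit} forces $N\ge\gamma S(\gamma)/(C'\eps)^2$. Hence $N\ge\D(C'\eps)$.
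\par
For small $\eps$ we have $\D(C'\eps)\ge(C'\eps)^{-2}>\lceil1/\eps\rceil$. Therefore $m\lceil\log_22m\rceil\ge\D(C'\eps)$, which gives the lower bound. One constant serves in both bounds, because $\D$ is non-increasing and $x/\log x$ increases for $x\ge e$.
\end{proof}

Combining \eqref{eq:main} with \eqref{eq:Dbounds} identifies the classes that can be learned from polynomially many samples.

\begin{cor}
\label{cor:poly}
A sequence of classes $\V_k$ satisfying Assumption~\ref{ass:scale} has sample complexity bounded by a polynomial in $k$ and $1/\eps$ if and only if its screening numbers are bounded by a polynomial in $k$ and $1/\gamma$.
\end{cor}

\section{Examples}
\label{sec:examples}

Theorem~\ref{thm:main} reduces the learning problem to a packing problem. This section solves the latter for ordered valuations (Section~\ref{ssec:ordered}), single-minded buyers (Section~\ref{ssec:poset}), and finite-dimensional and submodular classes (Section~\ref{ssec:comb}). In all the statements, $\eps$ is below an absolute constant.
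\par
We use the Gilbert--Varshamov bound in the following form. For $b\ge2$ and $l\ge1$, there are at least $b^{l/4}$ words of length $l$ on $b$ letters, any two of which differ in at least $l/8$ places. Indeed, a Hamming ball of radius $l/8$ has at most $2^{0.55l}b^{l/8}\le b^{3l/4}$ elements, so the words can be chosen greedily. Such a set will be called a \textit{code}.

\subsection{Ordered valuations}
\label{ssec:ordered}

Let $\Omega=\{1,\dots,k\}$ and $\V=\{v:0\le v(1)\le\dots\le v(k)\le1\}$. As noted in \cite{DHN}, this class models ranked advertising slots and multi-unit sales.

\begin{cor}
\label{cor:ordered}
For ordered valuations and $k\ge4$,
\[
\log m(\eps)\asymp\log\binom{k+\lceil\eps^{-2}\rceil}{k}.
\]
In particular, $m(\eps)=k^{\Theta(1/\eps^2)}$ when $k\ge\eps^{-3}$.
\end{cor}

\begin{proof}
Let $\Lambda(r)=\log\binom{k+r}k=\sum_{i=1}^k\log(1+r/i)$. This function is increasing, subadditive, and at least $\log(1+r)$. By \eqref{eq:Dbounds} and \eqref{eq:main}, it suffices to prove that, for $\gamma\in(0,1]$ and integers $r\ge1$,
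\begin{equation}
\label{eq:ordered}
\log S(\gamma)\le\Lambda(\lfloor1/\gamma\rfloor),\qquad\log S\big(1/(64r)\big)\ge c\Lambda(r).
\end{equation}
By \eqref{eq:pair}, the vectors $\lfloor v_i/\gamma\rfloor$ of a screened family are distinct. They are non-decreasing sequences in $\{0,\dots,\lfloor1/\gamma\rfloor\}$, which gives the first bound.
\par
For the second, let $n=\lfloor k/2\rfloor$. For a probability vector $x\in\R^n$, let $q_x$ be the lottery with mass $x_j/2$ on each of the outcomes $j$ and $2n+1-j$. Define
\[
v_x(j)=\tfrac12+\tfrac12\sum_{i\le j}q_x(i),\qquad p_x=\tfrac1{16}|x|^2,
\]
where $|\cdot|$ is the Euclidean norm. If $X\sim q_x$ and $Y\sim q_y$ are independent, symmetry gives $\Prob[X<Y]=\Prob[X>Y]$. Hence $\Prob[X\le Y]=\frac12+\frac14\ip xy$, and
\[
\ip{q_y}{v_x}-p_y=\tfrac34+\tfrac1{16}|x|^2-\tfrac1{16}|x-y|^2 .
\]
It remains to find $e^{c\Lambda(r)}$ probability vectors with squared distances at least $1/(4r)$.
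\par
If $r\le n/2$, take $r$ disjoint blocks of $b=\lfloor n/r\rfloor$ coordinates. A word of length $r$ selects one coordinate in each block, which receives mass $1/r$. A code gives $b^{r/4}$ vectors with squared distances at least $1/(4r)$. Moreover, $\Lambda(r)\le r\log(e(k+r)/r)\le Cr\log b$.
\par
If $r>n/2$, take $l=\lfloor n/2\rfloor$ disjoint pairs of coordinates and $b=1+\lfloor\sqrt{r/l}\rfloor$. The letter $a\in\{0,\dots,b-1\}$ puts the masses $(a,\,b-1-a)/((b-1)l)$ on its pair. A code gives $b^{l/4}$ vectors with squared distances at least $1/(4(b-1)^2l)\ge1/(4r)$. Since $l\le k\le7l$, we have $\Lambda(r)\le k\log(e(k+r)/k)\le Cl\log b$.
\end{proof}

The same construction bounds the size of mechanisms in the model of \cite{DHN}. The valuations $v_x$ lie in the subclass defined by $v(k)\le2v(1)$. This subclass satisfies Assumption~\ref{ass:scale} and \eqref{eq:ordered}, and its priors from Proposition~\ref{prop:overfit} are supported on $[1/16,1]^k$.
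\par
Suppose that a finite family $\mathcal H$ of menus contains an $\eps$-optimal one for every prior on the ordered valuations in $[1/16,1]^k$. Applying this to $\hat P_N$ and using Hoeffding's lemma gives $A_P(N)\le\eps+\sqrt{\log|\mathcal H|/(2N)}$. Take $\gamma=(2\eps/c_1)^2$ and $N=S(\gamma)$ in \eqref{eq:overfit}, for the subclass. Then $\log|\mathcal H|\ge2\eps^2S(\gamma)$. For $k\ge\eps^{-3}$, nearly optimal mechanisms therefore need $k^{\Omega(1/\eps^2)}$ bits in any description language. The exponent $\eps^{-2}$ in \cite[Theorem 1.2]{DHN} is thus necessary, already for $H=16$.

\subsection{Single-minded buyers and the FedEx problem}
\label{ssec:poset}

Let $(\Omega,\preceq)$ be a partially ordered set. A single-minded buyer has a private target $a\in\Omega$ and a private value $r\in[0,1]$ for any outcome that meets it \cite{DGSSW}. The valuation is $rw_a$, where $w_a(\omega)=\mathbf 1\{\omega\succeq a\}$. When $\Omega$ is a chain of $k$ deadlines, this is the FedEx problem \cite{FGKK}. Let $\alpha_l$ be the largest size of a union of $l$ antichains of $\Omega$.

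\begin{cor}
\label{cor:poset}
For single-minded buyers, up to powers of $\log(|\Omega|/\eps)$, the sample complexity is
\[
\frac1{\eps^2}\ \max_{1\le l\le\eps^{-2}}\ \frac{\alpha_l}{\sqrt l}.
\]
For the FedEx problem, this equals $\min\{\sqrt k/\eps^2,\ 1/\eps^3\}$ up to a constant.
\end{cor}

\begin{proof}
We show that $F(\gamma)=\alpha_l$ for $l=\lfloor1/\gamma\rfloor$. Recall that a set is a union of $l$ antichains exactly when its chains have at most $l$ elements.
\par
Take a family with at least two members that satisfies \eqref{eq:free}, and put $z_a=\ip{q_a}{w_a}\in[\gamma,1]$. If $a\prec a'$, then $w_a\ge w_{a'}$, so $z_a\ge\ip{q_{a'}}{w_a}+\gamma\ge z_{a'}+\gamma$. The chains of the family thus have at most $l$ elements.
\par
Conversely, take a set whose chains have at most $l$ elements. Let $\ell(a)$ be the size of its longest chain with minimum $a$, and let $q_a$ give the outcome $a$ with probability $\gamma\ell(a)$. For $a'\ne a$ we have $\ip{q_{a'}}{w_a}\le\gamma(\ell(a)-1)$, so \eqref{eq:free} holds.
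\par
Since $\alpha_{jl}\le j\alpha_l$ for integers $j\ge1$, constant rescalings of $\gamma$ or $\eps$ only change constants. Proposition~\ref{prop:free} then gives $\gamma S(\gamma)\asymp\alpha_l/\sqrt l$, and Theorem~\ref{thm:main} applies. For a chain, $\alpha_l=\min\{l,k\}$.
\end{proof}

For the FedEx problem with $k\le\eps^{-2}$, the supremum in \eqref{eq:D} is attained, up to constants, at $\gamma=1/k$. The intermediate margins in the formula therefore cannot be omitted.

\subsection{Finite-dimensional and submodular classes}
\label{ssec:comb}

\paragraph*{Classes of finite dimension}
We use a theorem of Nasz\'odi, Nazarov and Ryabogin \cite{NNR}. If $K\subset\R^d$ is a convex body with centroid at the origin and $\eta\in(0,1/2)$, there is a polytope $\Pi$ with at most $C^d\eta^{-(d-1)/2}$ vertices such that $(1-\eta)K\subset\Pi\subset K$.

\begin{cor}
\label{cor:dim}
Let $k\ge2$. If $\V$ spans a space of dimension at most $k$, then $m(\eps)\le(C/\eps)^k\log^6(1/\eps)$. For unit-demand valuations on $k$ items, and for additive valuations on $k$ items with total value at most $1$, also $m(\eps)\ge(c/\eps)^k/\log(1/\eps)$.
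\end{cor}

\begin{proof}
Take a family satisfying \eqref{eq:screen} with $n\ge2$. Regard each $q_i$ as a linear form on the span of $\V$, so that $z_i=(q_i,p_i)$ lies in a space of dimension at most $k+1$. Apply the theorem above, with $\eta=\gamma/5$, to the convex hull $K$ of the $z_i$ inside its affine hull.
\par
The form $\ell_i(q,p)=\ip q{v_i}-p$ varies by at most $2$ on $K$. So some vertex $y$ of $\Pi$ has $\ell_i(y)\ge\ell_i(z_i)-2\gamma/5$. By \eqref{eq:screen}, every representation of $y$ as a convex combination of the $z_j$ gives $z_i$ a weight of at least $3/5$. Different indices thus need different vertices, and $S(\gamma)\le(C/\gamma)^{k/2}$.
\par
For the lower bound, let $x\in[0,1]^k$ and $p_x=|x|^2/(2k)$. In the unit-demand case, where $\V=[0,1]^k$, take $v_x=x$ and $q_x=x/k$. In the additive case, take item values $x/k$ and a lottery with marginals $x$. In both cases $v_x$ prefers its own entry to that of $y$ by $|x-y|^2/(2k)$. A Euclidean ball of radius $\sqrt{2k\gamma}$ has volume at most $(4\pi e\gamma)^{k/2}$, so a maximal packing of the cube gives $S(\gamma)\ge(4\pi e\gamma)^{-k/2}$. Both claims now follow from Theorem~\ref{thm:main}.
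\end{proof}

\paragraph*{Submodular valuations}
Let $\Omega$ consist of the subsets of $k$ items, and let $\V$ be the class of monotone submodular functions with values in $[0,1]$ and $v(\emptyset)=0$. Such functions can take independently chosen values on many sets, as Balcan and Harvey \cite{BH} showed in their lower bounds for learning them. A simple perturbation is enough for the present purpose.

\begin{cor}
\label{cor:submod}
For submodular valuations and every sufficiently small fixed $\eps$, $m(\eps)=2^{2^{\Theta(k)}}$ as $k\to\infty$.
\end{cor}

\begin{proof}
The upper bound follows from Corollary~\ref{cor:dim} in dimension $2^k$. Let $k\ge80$. Translate a binary code so that it contains $\emptyset$, and remove that word. This leaves a family $\mathcal A$ of at least $2^{k/4}-1$ sets, at distance at least $k/8$ from each other and from $\emptyset$. With $\psi(s)=\frac34s-\frac14s^2$ and $\chi(s)=(\frac1{20}-s)_+^2$, define for $\mathcal B\subset\mathcal A$
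\[
v_{\mathcal B}(X)=\psi\big(|X|/k\big)+\frac14\sum_{A\in\mathcal B}\chi\big(|X\triangle A|/k\big).
\]
Consider four sets $X$, $X\cup\{i\}$, $X\cup\{j\}$ and $X\cup\{i,j\}$, with distinct $i,j\notin X$. At most one $A$ contributes on them, because $k/10+2\le k/8$. The first term has first differences at least $1/(4k)$ and mixed second differences $-1/(2k^2)$. Those of the second term are at most $1/(40k)$ and $1/(2k^2)$ in absolute value. Hence $v_{\mathcal B}\in\V$.
\par
On $\mathcal A$ we have $v_{\mathcal B}(A)=\psi(|A|/k)+\mathbf 1\{A\in\mathcal B\}/1600$. Let $q_{\mathcal B}$ put mass $1/|\mathcal A|$ on each $A\in\mathcal B$, and give it the price $|\mathcal A|^{-1}\sum_{A\in\mathcal B}(\psi(|A|/k)+1/3200)$. Then $v_{\mathcal B}$ prefers its own entry to that of $\mathcal B'$ by $|\mathcal B\triangle\mathcal B'|/(3200|\mathcal A|)$. A binary code of length $|\mathcal A|$ gives $S(1/25600)\ge2^{|\mathcal A|/4}$, and Theorem~\ref{thm:main} applies.
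\end{proof}

\section{Conclusions and outlook}

For one buyer and any class of valuations closed under rescaling, the number of samples needed to learn a nearly optimal mechanism is determined by the screening numbers of the class, up to logarithmic factors and a constant rescaling of the error. Optimizing on the sample and then discounting all prices attains this bound for every class. The margins that matter extend down to $\eps^2$. The square that appears in discounting arguments is therefore a feature of the problem itself.
\par
Several questions are left open. The logarithmic factors in \eqref{eq:main} do not match. The constant rescaling of $\eps$ also leaves undetermined the constants in the exponents of Corollaries~\ref{cor:ordered} and~\ref{cor:submod}. The error considered here is additive and values are bounded, so multiplicative guarantees over a wide range of values would need a weighted notion of margin. Finally, with several buyers a discount can make their demands jointly infeasible, and Proposition~\ref{prop:discount} would have to be replaced.

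\begin{thebibliography}{99}
\small

\bibitem{ABCH} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \textit{J. ACM}, 44(4):615--631, 1997.

\bibitem{AB} M.~Anthony and P.~L. Bartlett. \textit{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem{BB} M.-F. Balcan and H.~Beyhaghi. New guarantees for learning revenue maximizing menus of lotteries and two-part tariffs. arXiv:2302.11700.

\bibitem{BBHM} M.-F. Balcan, A.~Blum, J.~D. Hartline, and Y.~Mansour. Mechanism design via machine learning. In \textit{FOCS}, 2005.

\bibitem{BH} M.-F. Balcan and N.~J.~A. Harvey. Learning submodular functions. In \textit{STOC}, 2011.

\bibitem{BSV} M.-F. Balcan, T.~Sandholm, and E.~Vitercik. A general theory of sample complexity for multi-item profit maximization. In \textit{EC}, 2018.

\bibitem{BCKW} P.~Briest, S.~Chawla, R.~Kleinberg, and S.~M. Weinberg. Pricing lotteries. \textit{J. Econom. Theory}, 156:144--174, 2015.

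\bibitem{BCD} J.~Brustle, Y.~Cai, and C.~Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. In \textit{EC}, 2020. arXiv:1911.02146.

\bibitem{CR} R.~Cole and T.~Roughgarden. The sample complexity of revenue maximization. In \textit{STOC}, 2014. arXiv:1502.00963.

\bibitem{DGSSW} N.~R. Devanur, K.~Goldner, R.~R. Saxena, A.~Schvartzman, and S.~M. Weinberg. Optimal mechanism design for single-minded agents. In \textit{EC}, 2020.

\bibitem{Dudley} R.~M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \textit{J. Funct. Anal.}, 1:290--330, 1967.

\bibitem{DHN} S.~Dughmi, L.~Han, and N.~Nisan. Sampling and representation complexity of revenue maximization. In \textit{WINE}, 2014. arXiv:1402.4535.

\bibitem{FGKK} A.~Fiat, K.~Goldner, A.~R. Karlin, and E.~Koutsoupias. The FedEx problem. In \textit{EC}, 2016.

\bibitem{GW} Y.~A. Gonczarowski and S.~M. Weinberg. The sample complexity of up-to-$\eps$ multi-dimensional revenue maximization. \textit{J. ACM}, 68(3), 2021. arXiv:1808.02458.

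\bibitem{GHTZ} C.~Guo, Z.~Huang, Z.~G. Tang, and X.~Zhang. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. In \textit{COLT}, 2021. arXiv:1911.11936.

\bibitem{GHZ} C.~Guo, Z.~Huang, and X.~Zhang. Settling the sample complexity of single-parameter revenue maximization. In \textit{STOC}, 2019.

\bibitem{HN} S.~Hart and N.~Nisan. Selling multiple correlated goods: revenue maximization and menu-size complexity. \textit{J. Econom. Theory}, 183:991--1029, 2019.

\bibitem{LRS} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \textit{COLT}, 2015.

\bibitem{MP} K.~Madar\'asz and A.~Prat. Sellers with misspecified models. \textit{Rev. Econ. Stud.}, 84(2):790--815, 2017.

\bibitem{MR} J.~Morgenstern and T.~Roughgarden. Learning simple auctions. In \textit{COLT}, 2016.

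\bibitem{NNR} M.~Nasz\'odi, F.~Nazarov, and D.~Ryabogin. Fine approximation of convex bodies by polytopes. \textit{Amer. J. Math.}, 142(3):809--820, 2020.

\bibitem{SSW} R.~R. Saxena, A.~Schvartzman, and S.~M. Weinberg. The menu complexity of ``one-and-a-half-dimensional'' mechanism design. In \textit{SODA}, 2018. arXiv:1711.02165.

\end{thebibliography}
\end{document}
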